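\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{cite,url}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\ensuremath{\epsilon}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\leader}[1]{\medskip\noindent\textsc{#1}}

\begin{document}

\title{Advanced Composition from a Second Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the advanced composition theorem in the form stated by Mironov: when $n$ adaptively chosen \eps-differentially private mechanisms are run, a change of one record raises the probability $q$ of an event by a factor of at most $\exp(2\eps\sqrt{n\log 1/q})$. We join the two output distributions by a path, along which the negative log-probability of the event is non-negative and has second derivative at most $n\eps^2$. The theorem follows from the discriminant of a quadratic.

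The argument uses no concentration inequality and no estimate of the expected privacy loss, and it gives the optimal constant $\sqrt2$ in place of $2$.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS06} owes much of its usefulness to the way it behaves under repetition. The advanced composition theorem of Dwork, Rothblum, and Vadhan~\cite{DRV10} says that the privacy cost of $n$ mechanisms grows like $\sqrt n$, apart from rare outcomes.

In the paper that defines R\'enyi differential privacy, Mironov~\cite[Proposition~4]{Mironov17} states this theorem in a form with no free parameter. If $f$ is an adaptive composition of $n$ mechanisms that are each \eps-differentially private, and $P$ and $Q$ are its output distributions on two adjacent inputs, then every event $S$ satisfies
\begin{equation}\label{eq:target}
P(S)\leq \exp\left(2\eps\sqrt{n\log 1/Q(S)}\right)\cdot Q(S).
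\end{equation}
He deduces~\cite[Corollary~1]{Mironov17} that $f$ is $(\eps',\delta)$-differentially private with
\begin{equation}\label{eq:target2}
\eps'=4\eps\sqrt{2n\log 1/\delta},\quad\text{provided }\log 1/\delta\geq n\eps^2.
\end{equation}

The shortest proof of (\ref{eq:target}) that we know in the literature bounds the moments of the privacy loss of one mechanism, composes these bounds, converts moments into probabilities, and optimizes the order of the moment. We propose to differentiate the probability of $S$ instead. We place $Q$ and $P$ at times $0$ and $1$ on a path of distributions $M_t$, defined for all real $t$. The function $\log 1/M_t(S)$ has a bounded second derivative from above, and it never becomes negative. Such a function cannot be steep where it is small, and that is the content of the theorem.

The bounds we obtain are stronger than (\ref{eq:target}) and (\ref{eq:target2}), but they already follow from known results. Our contribution is the proof.

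Section~\ref{s:background} fixes notation and reviews earlier proofs and the ideas we borrow. Section~\ref{s:advanced} contains the whole argument. Section~\ref{s:discussion} compares it with the moment method and treats extensions and tightness. Section~\ref{s:conclusions} lists open questions.

\section{Advanced Composition and Its Proofs}\label{s:background}

\leader{Differential privacy~\cite{DMNS06,ODO}.} Inputs come with a symmetric adjacency relation. Logarithms are natural.

\begin{definition}
A mechanism $f$ is \emph{$(\eps,\delta)$-DP} if
\[
\Pr[f(D)\in S]\leq e^\eps\Pr[f(D')\in S]+\delta
\]
for all adjacent $D,D'$ and all events $S$. It is \emph{\eps-DP} if this holds with $\delta=0$.
\end{definition}

\leader{Adaptive composition.} The composite mechanism outputs a transcript $x=(x_1,\dots,x_n)$. The answer $x_i$ is produced by an \eps-DP mechanism that may depend arbitrarily on the history $x_1,\dots,x_{i-1}$.

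Fix adjacent inputs $D$ and $D'$. Let $P$ and $Q$ be the respective distributions of the transcript, and $P_i$ and $Q_i$ those of $x_i$ given the history. Writing $h\mu$ for the measure with density $h$ relative to $\mu$, the privacy hypothesis is
\[
P_i=e^{\ell_i}Q_i,\qquad |\ell_i|\leq\eps.
\]
Every object with index $i$ depends on the history, which we omit from the notation. Since $P=e^{\ell_1+\dots+\ell_n}Q$, an event with $Q(S)=0$ also has $P(S)=0$. From now on $Q(S)>0$, and hence $P(S)>0$.

\leader{Martingales and randomized response.} The original proof~\cite{DRV10} bounds the expectation of each $\ell_i$ and applies Azuma's inequality to their sum. Kairouz et al.~\cite{KOV15} obtain the optimal $(\eps,\delta)$ guarantee by reducing to randomized response, and then estimate a moment generating function to reach a closed form.

\leader{Moments.} Mironov bounds the R\'enyi divergence $D_\alpha(P_i\|Q_i)$ by $2\alpha\eps^2$, adds these bounds, applies H\"older's inequality, and chooses $\alpha$, treating separately the case where the desired order is below~$1$. Bun and Steinke~\cite[Proposition~3.3]{BS16} prove the bound $\alpha\eps^2/2$ using an inequality for hyperbolic sines.\footnote{The calculation printed in~\cite[Proposition~4]{Mironov17} replaces $2(\alpha-1)n\eps^2$ by $\alpha n\eps^2$, which requires $\alpha\leq2$. The statement is unaffected, since the bound of Bun and Steinke more than covers the difference.} Steinke~\cite[Section~4.1]{Steinke22} derives the same bound more quickly by applying Hoeffding's lemma twice; see also~\cite{RS21}. His lemma followed by the remaining steps of Mironov's argument is the shortest earlier proof of (\ref{eq:target}) known to us.

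The square-root form of our Proposition~\ref{prop:main} also comes out of this method. Balle et al.~\cite[Section~VII]{BCH22} use it for concentrated differential privacy in their study of reconstruction attacks.

\leader{Curvature.} The closest technique is that of Zou~\cite[Sections~2.3--2.4]{Zou26}. For $T$ rounds of an exponential mechanism with parameter $\lambda$, he shows that the log-probability of a single transcript has second derivative at least $-T\lambda^2$ in each input coordinate. He observes that a steep slope then forces a high peak nearby, and uses this to design a pure-DP algorithm for query release. We use the same variance computation. The points added here are that \emph{any} adaptive composition of \eps-DP mechanisms lies on such a family, and that the curvature bound, passed from transcripts to events, gives advanced composition.

The path we use is the classical exponential tilting. The discriminant step is the standard proof of Glaeser's inequality~\cite{Glaeser63} for non-negative functions. Hamilton's gradient estimate for the heat equation~\cite{Hamilton93} is an analogue of the conclusion in analysis. We prove everything that we use.

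\section{Advanced Composition Theorem}\label{s:advanced}

We first connect the two runs of the mechanism by tilting each answer.

\begin{definition}\label{def:path}
For $t\in\mathbb R$ let $\psi_i(t)\triangleq\log\int e^{t\ell_i}\dd Q_i$. Let $M_t$ be the distribution of the transcript when each $x_i$ in turn is drawn from the probability distribution $e^{t\ell_i-\psi_i(t)}Q_i$.
\end{definition}

Then $M_0=Q$ and $M_1=P$. Multiplying the $n$ densities gives
\[
M_t=e^{g_t}Q,\qquad g_t\triangleq\sum_{i=1}^n\bigl(t\ell_i-\psi_i(t)\bigr).
\]

Our one tool is the following formula, in which primes are derivatives in $t$:
\begin{equation}\label{eq:identity}
\Bigl(\log\int e^{h_t}\dd\mu\Bigr)''=\E[h_t'']+\Var[h_t'].
\end{equation}
The mean and variance refer to the probability distribution proportional to $e^{h_t}\mu$. To check it, call the integral $Z$. Then $Z'/Z=\E[h_t']$ and $Z''/Z=\E[h_t''+(h_t')^2]$, while $(\log Z)''=Z''/Z-(Z'/Z)^2$. Differentiation under the integral is harmless because the $\ell_i$ are bounded (see the Appendix).

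\begin{lemma}\label{lemma:curvature}
The function $u(t)\triangleq\log 1/M_t(S)$ satisfies $u\geq0$ and $u''\leq n\eps^2$ on all of $\mathbb R$.
\end{lemma}
\begin{proof}
We have $u\geq0$ because $M_t(S)$ is a probability. Formula (\ref{eq:identity}) with $\mu=Q_i$ and $h_t=t\ell_i$ gives, for every history,
\[
\psi_i''=\Var[\ell_i]\leq\eps^2.
\]
The same formula with $\mu$ the restriction of $Q$ to $S$ and $h_t=g_t$ gives
\[
u''=\E\Bigl[\sum_{i=1}^n\psi_i''\Bigr]-\Var[g_t']\leq n\eps^2.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:main}
For an adaptive composition of $n$ \eps-DP mechanisms, put $\rho\triangleq n\eps^2/2$. Then
\[
\sqrt{\log 1/Q(S)}\leq\sqrt{\log 1/P(S)}+\sqrt\rho.
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lemma:curvature} and Taylor's theorem, for every real~$s$,
\[
0\leq u(1+s)\leq u(1)+u'(1)s+\rho s^2.
\]
The quadratic on the right is never negative, so its discriminant is at most zero: $|u'(1)|\leq2\sqrt{\rho\,u(1)}$. Taking $s=-1$,
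\[
u(0)\leq u(1)+2\sqrt{\rho\,u(1)}+\rho=\bigl(\sqrt{u(1)}+\sqrt\rho\bigr)^2.
\]
This is the claim, since $M_0=Q$ and $M_1=P$.
\end{proof}

Both of Mironov's statements are rearrangements of this inequality. Write
\[
a\triangleq\sqrt{\log 1/P(S)},\qquad b\triangleq\sqrt{\log 1/Q(S)},
\]
so that $b\leq a+\sqrt\rho$ and $\log(P(S)/Q(S))=b^2-a^2$.

\begin{corollary}\label{cor:event}
$P(S)\leq\exp\left(\eps\sqrt{2n\log 1/Q(S)}\right)\cdot Q(S)$. In particular, (\ref{eq:target}) holds.
\end{corollary}
\begin{proof}
We have $b^2-a^2\leq 2b(b-a)\leq 2b\sqrt\rho$.
\end{proof}

\begin{corollary}\label{cor:epsdelta}
For every $0<\delta<1$ the composition is $(\eps',\delta)$-DP with
\[
\eps'\triangleq n\eps^2/2+\eps\sqrt{2n\log 1/\delta}.
\]
\end{corollary}
\begin{proof}
Only events with $P(S)>\delta$ need checking. For them $a<\sqrt{\log 1/\delta}$, so $b^2-a^2\leq\rho+2a\sqrt\rho\leq\eps'$.
\end{proof}

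\begin{remark}
If $\log 1/\delta\geq n\eps^2$, this $\eps'$ is at most $(\tfrac12+\sqrt2)\,\eps\sqrt{n\log 1/\delta}$, which implies (\ref{eq:target2}).
\end{remark}

\section{Discussion}\label{s:discussion}

Nothing in this section is needed for the proof above.

\begin{table*}
\begin{center}
\begin{tabular}{p{.19\textwidth}p{.43\textwidth}p{.28\textwidth}}
\toprule
\textbf{Task} & \textbf{Moment method~\cite{Mironov17,Steinke22}} & \textbf{This paper}\\
\midrule
Expected privacy loss & Hoeffding's lemma at exponent $-1$ & not needed\\
One mechanism & Hoeffding's lemma at exponent $\alpha-1$ & a variance is at most $\eps^2$\\
Composition & composition rule for R\'enyi divergence, by induction & second derivatives add\\
Passing to an event & H\"older's inequality & a variance is non-negative\\
Conclusion & choice of $\alpha$, with a separate case when $\alpha<1$ & a discriminant\\
\bottomrule
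\end{tabular}
\end{center}
\caption{Two routes to inequality (\ref{eq:target}).}\label{tab:comparison}
\end{table*}

\leader{What is saved.} Table~\ref{tab:comparison} sets the two proofs side by side. They rest on related facts. The upper bound on a variance is the core of Hoeffding's lemma, and the non-negativity of a variance is an infinitesimal form of H\"older's inequality. The moment method turns each fact into an inequality of its own and then fits those inequalities together. Here they are two terms of one second derivative, which is integrated once.

The usual proof of Hoeffding's lemma \emph{alone} consists of formula (\ref{eq:identity}), the variance bound, and Taylor's theorem. The proof of Proposition~\ref{prop:main} adds to these only a second use of (\ref{eq:identity}) and a discriminant. The expected privacy loss is never estimated: it enters only through the slope $u'(1)$, which the discriminant controls.

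\leader{Unequal and adaptive parameters.} Privacy was used only to bound $\sum_i\psi_i''$ on each transcript. Suppose that, given the history, $\ell_i$ takes values in an interval of length $\eta_i$, which may itself depend on the history. Then $\psi_i''\leq\eta_i^2/4$. Hence Proposition~\ref{prop:main} holds, with the same proof, for any $\rho$ such that $\sum_i\eta_i^2/8\leq\rho$ on every transcript.

Taking $\eta_i=2\eps_i$ covers $\eps_i$-DP mechanisms whose parameters are chosen adaptively, subject to $\sum_i\eps_i^2/2\leq\rho$, as in~\cite{WRRW23}. General $\eta_i$ covers bounded-range mechanisms, as in~\cite{CR21,RS21}. An analyst's private coins and randomized post-processing are steps with $\eta_i=0$, and cost nothing.

\leader{R\'enyi guarantees.} The path also carries the intermediate results of the moment method. For $\alpha>1$, by definition, $\psi_i(\alpha)=(\alpha-1)D_\alpha(P_i\|Q_i)$. The function $\psi_i(t)-\eps^2t(t-1)/2$ is concave and vanishes at $0$ and $1$, so it is non-positive for $t\geq1$. This is the bound $D_\alpha(P_i\|Q_i)\leq\alpha\eps^2/2$ of~\cite{BS16}. Integrating the identity
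\[
(\mathrm dP/\mathrm dQ)^\alpha\,Q=e^{\psi_1(\alpha)+\dots+\psi_n(\alpha)}M_\alpha
\]
shows that bounds on the divergences of the steps add up, which is the composition rule~\cite[Proposition~1]{Mironov17}.

\leader{Tightness.} The constant $\sqrt2$ in Corollary~\ref{cor:event} cannot be lowered, as the familiar Gaussian limit of randomized response shows. Let $\eps=1/\sqrt n$, and let the $x_i\in\{\pm1\}$ be independent, with mean $\tanh(\eps/2)$ under $P$ and $-\tanh(\eps/2)$ under $Q$. Each answer is \eps-DP. Take
\[
S=\Bigl\{n^{-1/2}\sum_i x_i>z-\tfrac12\Bigr\}.
\]
By the central limit theorem, $Q(S)\to\Phi(-z)$ and $P(S)\to\Phi(1-z)$ as $n\to\infty$, where $\Phi$ is the standard normal distribution function. Since $\log 1/\Phi(-z)=z^2/2+O(\log z)$, the ratio
\[
\frac{\log(P(S)/Q(S))}{\eps\sqrt{n\log 1/Q(S)}}
\]
tends to $\sqrt2$ when first $n$ and then $z$ tend to infinity.

\section{Conclusions and Open Questions}\label{s:conclusions}

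Advanced composition follows from two properties of the function $\log 1/M_t(S)$:
\begin{itemize}
\item its second derivative is at most $n\eps^2$, because each answer is private;
\item it is non-negative, because $M_t$ remains a probability distribution even for $t$ outside $[0,1]$.
\end{itemize}
We leave two questions.
\begin{itemize}
\item Lemma~\ref{lemma:curvature} discards the term $\Var[g_t']$. Can keeping it give an equally short proof of the finer bounds of Kairouz et al.~\cite{KOV15}?
\item The proof needs a variance bound for all $t$. What is the right local version for mechanisms, such as the subsampled Gaussian~\cite{Abadi16}, whose variance is small only for moderate $t$?
\end{itemize}

\appendix

When the answers range over finite sets, all integrals are finite sums and there is nothing to justify. In general we follow~\cite{Mironov17} in working with densities, taken to be measurable jointly in the history and the answer. Such versions always exist for discrete or Euclidean answer spaces. Differential privacy gives $|\ell_i|\leq\eps$ almost everywhere, and truncation makes this hold everywhere.

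Boundedness of $\ell_i$ justifies the first use of (\ref{eq:identity}). It also gives $|\psi_i(t)|\leq|t|\eps$, $|\psi_i'|\leq\eps$, and $0\leq\psi_i''\leq\eps^2$ for every history. Thus $g_t$, $g_t'$, and $g_t''$ are continuous in $t$ and bounded, uniformly over transcripts, on every bounded interval of $t$. Bounded convergence then justifies the second use of (\ref{eq:identity}), and shows that $u$ is finite and twice continuously differentiable.

\end{document}
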